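# Balanced Residuals for Optimally Tight Conservative Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Conservative off-policy evaluation (COPE)* asks for a lower bound on a policy's return that is computed from logged transitions and holds with a prescribed probability. For dynamics in a reproducing kernel Hilbert space (RKHS) with Gaussian noise, the consistency theorem of Rothfuss et al. (2023) requires a kernel with polylogarithmic information gain. We construct a bound, BRACE, that needs only a bounded kernel. It is valid in finite samples without any coverage assumption, and it is consistent whenever the data identify the dynamics along the evaluated policy. Under a finite coverage coefficient, its gap after $N$ episodes is $O(N^{-1/2})$, with no factor of $\log N$ or information gain. We determine the limit law of the gap and prove that no valid bound has a better one. For Matérn kernels, we also show that pointwise adversaries cannot reach this rate with any calibrated confidence band.

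## 1 Introduction

A policy for a safety-critical task usually has to be certified before it is run. The certificate must come from data that other agents collected, and it must remain correct when those data are scarce or miss the relevant states. It should also be tight, because a loose certificate rejects good policies.

Rothfuss et al. (2023) address this problem with HAMBO. Their method fits a Gaussian process (GP) to the dynamics and lets an adversary choose each transition inside a confidence band. Their main result (Theorem 3.8) states that the resulting bound converges almost surely to the true return. It assumes a Lipschitz reward, policy and kernel metric, nested supports of the occupancy measures, and a polylogarithmic information gain $\gamma_n$. For $n$ transitions and horizon $T$, the rate is $(\gamma_n^{T+1}/n)^{1/2}$.

A change of measure is known to remove the exponent $T$ (Kakade et al., 2020; Chang et al., 2021; Sukhija et al., 2025). The resulting bounds still pay for estimating the entire transition function, although only one number is to be certified.

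We avoid this cost with *Balanced Residuals for Accurate Conservative Evaluation (BRACE)*. The method fits a GP to a pilot sample and corrects its predicted return by a weighted sum of later residuals. The weights obey a norm budget. This makes their noise exactly Gaussian and controls their bias deterministically.

BRACE is valid for adaptively collected data (Proposition 3.2). Our main result, Theorem 3.3, applies to every bounded kernel and needs no Lipschitz condition. It gives consistency, the rate $N^{-1/2}$ with constants polynomial in $T$, and the exact limit law of the gap. Theorem 3.4 shows that neither the consistency condition nor the limit law can be improved. Proposition 3.5 shows that a new estimator is needed: for Matérn-$\nu$ kernels in dimension $d$, HAMBO can lose $N^{-\nu/(2\nu+d)}$ whichever band it uses.

## 2 Problem Setting

States lie in $\mathbb R^{d_s}$, actions lie in $\mathcal A\subseteq\mathbb R^{d_a}$, and we write $x=(s,a)$. The dynamics are
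$$s_{t+1}=f(x_t)+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\sigma^2I),\qquad t=0,\dots,T-1.$$
The noise level $\sigma>0$, the initial distribution and the evaluation policy $\pi_e$ are known. The return $R$ is a known measurable function of the trajectory with values in $[0,1]$. Any sum of bounded rewards has this form after rescaling.

Let $k$ be a measurable kernel with $k(x,x)\le1$ and separable RKHS $\mathcal H_k$. For a known $B>0$, we assume
$$f\in\mathcal F:=\{g:\ \|g_j\|_k\le B\text{ for }j=1,\dots,d_s\}.$$
The space $\mathcal H=\mathcal H_k^{d_s}$ has norm $\|h\|^2=\sum_j\|h_j\|_k^2$, so $\|h\|_\infty:=\sup_x|h(x)|\le\|h\|$. We set
$$\bar B=\sqrt{d_s}\,B,\qquad A=\bar B\sqrt T/\sigma,\qquad \bar A=\max\{1,A\}.$$
Boundedness of $k$ and $R$ takes the place of the compact supports in Rothfuss et al. It is automatic for continuous kernels and rewards on a compact domain. Unlike compact support, it is compatible with Gaussian transitions.

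For bounded measurable dynamics $g$, let $P_g$ be the law of a trajectory of $\pi_e$, and let $J(g)=\mathbb E_gR$. The occupancy measure $\rho_g$ is the average of the laws of $x_0,\dots,x_{T-1}$ under $P_g$. Our target is $J(f)$, and we write $\rho_e=\rho_f$.

The data are $N\ge4$ episodes of $T$ transitions $(x_{it},y_{it})$, with $y_{it}=f(x_{it})+\epsilon_{it}$ and $n=NT$. We call them *sequential* if each $\epsilon_{it}\sim\mathcal N(0,\sigma^2I)$ is independent of $x_{it}$ and all earlier transitions, taken together. We call them *i.i.d.* if the episodes are independent trajectories of one unknown behavior policy, with occupancy measure $\rho_b$. The norms of $L^2(\rho_e)$ and $L^2(\rho_b)$ are $\|\cdot\|_e$ and $\|\cdot\|_b$.

**Definition 2.1 (Valid bound).** Fix $\delta\in(0,1/2)$. A statistic $b_N$ is *valid* if, for every $g\in\mathcal F$, data generated by $g$ give $b_N\le J(g)$ with probability at least $1-\delta$.

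Tightness depends on how the two policies overlap.

**Definition 2.2 (Identification and coverage).** The problem is *identified* if $\|h\|_b=0$ implies $\|h\|_e=0$ for all $h\in\mathcal H$. It has *$(C,\tau)$-coverage*, where $C\ge1$, if $\rho_e=\rho'+\rho''$ for nonnegative measures such that $\rho''$ has mass at most $\tau$ and
$$\int|h|^2\,d\rho'\le C\|h\|_b^2\qquad\text{for all }h\in\mathcal H.$$

For continuous $k$, the condition $\operatorname{supp}\rho_e\subseteq\operatorname{supp}\rho_b$ of Rothfuss et al. implies identification, because a continuous function with $\|h\|_b=0$ vanishes on $\operatorname{supp}\rho_b$. A density ratio bounded by $C$ implies $(C,0)$-coverage. Their proof uses such a bounded ratio, which nested supports alone do not supply: consider the densities $1$ and $2x$ on $[0,1]$. We therefore treat the two conditions separately.

## 3 COPE via Balanced Residuals

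For bounded measurable $g,h$, put $\epsilon_t=s_{t+1}-g(x_t)$ and define
$$J_g'(h)=\frac1{\sigma^2}\mathbb E_g\Big[R\sum_{t<T}h(x_t)\cdot\epsilon_t\Big],\qquad Q_g(h)=\frac{T}{2\sigma^2}\int|h|^2d\rho_g.$$
Lemma B.1 shows that
$$|J(g+h)-J(g)-J'_g(h)|\le Q_g(h).\tag{1}$$
Thus a rough model suffices to control the quadratic term. The main task is to certify the linear one.

### 3.1 The BRACE Framework

**Pilot model.** Set
$$M=\lfloor N/2\rfloor,\quad L=\log\frac{d_sN^3}{\delta},\quad \bar\lambda=\frac{\sigma\sqrt n}{B}+\frac{4\sigma^2L}{B^2},\quad \lambda_j=\bar\lambda\,\frac{j^2}{M^2}.$$
Let $G_j$ be the Gram matrix of the first $j$ episodes, and let $\Gamma_j=\log\det(I+G_j/\lambda_j)$. The pilot consists of the first
$$m=\min\{j\ge1:\ \sigma^2(\Gamma_j+2L)\le\lambda_jB^2\}\tag{2}$$
episodes. Let $\mu$ and $k_+$ be the GP posterior mean and covariance kernel given the pilot, computed with noise parameter $\lambda_m$. Then $k_+(x,x)\le1$, and $k_+$ is the reproducing kernel, in each coordinate, for the norm
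$$\|h\|_+^2=\|h\|^2+\lambda_m^{-1}\sum_{i\le m}\sum_t|h(x_{it})|^2.$$

**Lemma 3.1 (Calibrated pilot).** We always have $m\le M$. For sequential data, the event $E_1=\{\|f_j-\mu_j\|_+\le2B\text{ for all }j\}$ has probability at least $1-\delta/N^2$.

On $E_1$, the quadratic term $Q_\mu(f-\mu)$ is at most
$$\Delta:=\sup\{Q_\mu(h):\ h\in\mathcal H,\ \|h\|_+\le2\bar B\}.$$

**Weights.** Let $\ell\in\mathcal H$ satisfy $\langle\ell,h\rangle_+=J'_\mu(h)$ for all $h\in\mathcal H$. Put $\mathcal I=\{m+1,\dots,N-1\}$ and $K=|\mathcal I|\ge N/4$. Write $\langle u,v\rangle_i=T^{-1}\sum_tu(x_{it})\cdot v(x_{it})$.

Start from $q_m=0$. For each $i\in\mathcal I$, let $\alpha_i$ be the positive root of
$$\|q_{i-1}+\alpha_i\ell\|_+^2=\|q_{i-1}\|_+^2+2,\tag{3}$$
and set
$$\bar q_i=q_{i-1}+\alpha_i\ell,\qquad w_i(x)=\frac{\bar q_i(x)}{1+k_+(x,x)/2},\qquad q_i=\bar q_i-\frac1T\sum_tk_+(\cdot,x_{it})\,w_i(x_{it}).\tag{4}$$
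Here $q_i$ is the part of the accumulated gradient that the weighted data have not yet matched. Each episode adds the same amount to its squared norm, and that budget pays for the variance of the weights.

Put
$$\Lambda=\sum_{i\in\mathcal I}\alpha_i,\qquad V=\sum_{i\in\mathcal I}\langle w_i,w_i\rangle_i.$$
Lemma B.2 shows that $V\le K$. The last episode spends the remaining budget through the constant weight $w_N\equiv(\sqrt{K-V},0,\dots,0)$. If $\ell=0$, we take $q_i=\bar q_i=w_i=0$ for $i\in\mathcal I$ and read $1/\Lambda$ as $0$.

**The bound.** Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\delta+\delta/N^2)$. Define
$$S=\frac1T\sum_{i=m+1}^N\sum_tw_i(x_{it})\cdot\big(y_{it}-\mu(x_{it})\big),$$
$$\hat J_N=J(\mu)+\frac{S-z\sigma\sqrt{K/T}-5\bar B\sqrt{K-V}}{\Lambda}-\Delta.\tag{5}$$
The BRACE bound $\tilde J_N$ is the projection of $\hat J_N$ onto the interval
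$$[0,1]\cap\big[J(\mu)-2\sqrt\Delta,\ J(\mu)+2\sqrt\Delta\big].\tag{6}$$

**Proposition 3.2 (Finite-sample validity).** For sequential data, $\tilde J_N\le J(f)$ with probability at least $1-\delta$.

### 3.2 BRACE with Arbitrary Bounded Kernels

The construction uses neither the behavior policy nor a coverage coefficient. The next theorem shows that it adapts to both. Write $z_\delta=\Phi^{-1}(1-\delta)$ and
$$\varsigma=\frac{\sigma}{\sqrt T}\sup\{J'_f(h):\ h\in\mathcal H,\ \|h\|_b\le1\}.$$

**Theorem 3.3 (Consistency, rate and limit law).** Suppose the data are i.i.d.

(a) If the problem is identified, then $\tilde J_N\to J(f)$ almost surely.

(b) Under $(C,\tau)$-coverage, with probability at least $1-\delta$,
$$|J(f)-\tilde J_N|\le c\,d_s^2\bar A^5\sqrt T\,\log^{3/2}(e/\delta)\Big(\frac{C}{\sqrt N}+\tau\Big),$$
where $c$ is a universal constant.

(c) Under $(C,0)$-coverage, $\varsigma^2\le C\operatorname{Var}_f(R)\le C/4$, and
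$$\sqrt N\,\big(J(f)-\tilde J_N\big)\ \Rightarrow\ \mathcal N(z_\delta\varsigma,\ \varsigma^2).$$

Part (a) removes the information-gain and Lipschitz hypotheses from the consistency theorem of Rothfuss et al. Part (b) is uniform over kernels, so it includes every Matérn kernel in every dimension. The asymptotic scale in part (c) is at most $\sqrt C/2$, whatever the kernel, horizon, dimension or noise level.

### 3.3 Limits of Conservative Evaluation

The next result applies even to bounds that know the behavior policy.

**Theorem 3.4 (Optimality).** Suppose the data are i.i.d. and $\max_j\|f_j\|_k<B$.

(a) If the problem is not identified, there are a return $R$ and $c_0>0$ such that every valid bound satisfies $\mathbb P(J(f)-b_N\ge c_0)\ge1-\delta$ for every $N$.

(b) Suppose $(C,0)$-coverage holds and $\varsigma>0$. Every sequence of valid bounds satisfies, for all $t\ge0$,
$$\limsup_{N\to\infty}\mathbb P\big(\sqrt N(J(f)-b_N)\le t\big)\le\Phi(t/\varsigma-z_\delta).$$

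By Theorem 3.3(c), BRACE attains equality in (b) for every $t\ge0$.

We now compare with HAMBO. Given a confidence band, its value $J^{\rm H}_N$ is the infimum of $J(g)$ over measurable $g$ that lie in the band at every point. A band is *calibrated* if, under every dynamics in $\mathcal F$, it contains those dynamics everywhere with probability at least $1-\delta$.

**Proposition 3.5 (Pointwise adversaries).** Suppose the data are i.i.d.

(a) The band $\mu_j(x)\pm2B\sqrt{k_+(x,x)}$ is calibrated. With this band, $J_N^{\rm H}\to J(f)$ almost surely in every identified problem.

(b) Let $T=d_s=1$, $d=1+d_a$ and $\delta\le1/8$, and let $k$ be a Matérn-$\nu$ kernel on $\mathbb R^d$. Let $x_0$ be uniform on $[0,1]^d$ under both policies, and take $R=\Phi(s_1)$ and $f=0$. There is $c_0>0$ such that, for every $N$ and every calibrated band,
$$\mathbb P\big(J(f)-J_N^{\rm H}\ge c_0N^{-\nu/(2\nu+d)}\big)\ge1/3.$$

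A change of regularization therefore makes HAMBO itself consistent for all bounded kernels. Its gap can nevertheless be polynomially larger than that of BRACE, even with on-policy data.

## 4 Related Work

**Model-Based OPE.** The problem and the model are those of Rothfuss et al. (2023). Kakade et al. (2020) use Gaussian likelihood ratios to compare the values of two dynamics without Lipschitz conditions, and Sukhija et al. (2025) derive related value bounds for GP models. Lemma B.1 carries this idea one order further. Chang et al. (2021) treat offline GP models under a relative condition number, which is our $(C,0)$-coverage. Their pessimism term scales as $\tilde O((d^*)^2\sqrt{C/n})$, where the effective dimension $d^*$ grows polynomially for Matérn kernels. Theorem 3.3 has no such factor. The idea of letting the regularizer grow with the sample size comes from Whitehouse et al. (2023).

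**High-Confidence and Efficient OPE.** Thomas et al. (2015) give finite-sample bounds when the behavior policy is known. Feng et al. (2021) dispense with this knowledge, assuming instead a known class for the $Q$-function. Kallus and Uehara (2020) obtain efficient estimators whose intervals are justified asymptotically. For linear functionals, Donoho (1994) and Armstrong and Kolesár (2018) develop exact Gaussian inference with a fixed design. Hirshberg and Wager (2021) and Mou et al. (2023) obtain efficient or instance-optimal estimators from independent observations. In our setting the functional is nonlinear, and each noise term affects later inputs. Derumigny et al. (2025) combine finite-sample validity with asymptotic exactness for means and linear regression. We know of no earlier bound that is both finite-sample valid and efficient for RKHS dynamics.

**Inference from Adaptive Data.** Formula (5) is a one-step correction (Bickel et al., 1993). Debiasing with predictable weights follows Deshpande et al. (2018) and Khamaru et al. (2021); Leiner et al. (2026) give asymptotic results for nonparametric functionals. Fixing or topping up the total conditional variance of a martingale is classical (Dvoretzky, 1972; Lai and Siegmund, 1983; see also Hadad et al., 2021). Our additions are the budgeted recursion (3)–(4) and the stopping rule (2). Hu and Simchi-Levi (2026) show that the information gain cannot in general be removed from pointwise GP intervals under adaptive designs. This does not conflict with our results, since our tightness claims concern i.i.d. episodes. Our lower bounds use standard testing arguments (Low, 1997; van der Vaart, 1998).

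## 5 Conclusion

For RKHS dynamics with Gaussian noise, finite-sample validity has no first-order cost. One bound is valid without coverage, consistent under the weakest possible condition, and asymptotically optimal under finite coverage, for every bounded kernel.

The exact Gaussian calculation requires Gaussian noise of known variance. We have not optimized the polynomial factors in Theorem 3.3(b), and we do not claim that its rate is optimal when $\tau>0$. The results are theoretical, and band-based bounds may be tighter for small samples.

## Appendix A: Algorithm Details

**Algorithm 1 (BRACE).**

1. Choose $m$ by (2) and fit $(\mu,k_+)$ to the pilot.
2. Compute $J(\mu)$ and $\ell=\sigma^{-2}\mathbb E_\mu[R\sum_tk_+(\cdot,x_t)\epsilon_t]$.
3. Compute $\Delta$. It equals $2A^2$ times the top eigenvalue of the integral operator of $k_+$ on $L^2(\rho_\mu)$.
4. Run (3)–(4) through the episodes in $\mathcal I$, and set $w_N$.
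5. Return the projection of (5) onto (6).

Steps 2 and 3 involve only expectations in the fitted model and need no further interaction with the environment. Our statistical analysis treats them as exact.

## Appendix B: Proofs and Derivations

Throughout, $c$ is a universal constant that may change from line to line. We write $\phi_x=k(\cdot,x)$.

### B.1 Expansion of the Return

**Lemma B.1.** Let $g,h$ be bounded and measurable, and let $\kappa=Q_f(g-f)$.

(i) $\mathrm{KL}(P_g\|P_{g+h})=Q_g(h)$, inequality (1) holds, and $|J(g+h)-J(g)|\le\sqrt{Q_g(h)/2}$.

(ii) $|J'_g(h)|\le\frac{\sqrt T}{\sigma}\sqrt{\operatorname{Var}_gR}\,\|h\|_{L^2(\rho_g)}$ and $|J'_g(h)|\le\frac T\sigma\|h\|_{L^1(\rho_g)}$.

(iii) $\|h\|^2_{L^2(\rho_g)}\le2\|h\|_e^2+2\kappa\|h\|_\infty^2$.

(iv) $|J'_g(h)-J'_f(h)|\le\frac{5\sqrt T}{\sigma}\big(\sqrt\kappa\,\|h\|_e+\kappa\|h\|_\infty\big)$.

*Proof.* The density of $P_{g+h}$ with respect to $P_g$ is $\mathcal L=e^{X-U}$, where
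$$X=\sigma^{-2}\sum_th(x_t)\cdot\epsilon_t,\qquad U=(2\sigma^2)^{-1}\sum_t|h(x_t)|^2.$$
Under $P_g$ we have $\mathbb E\mathcal L=1$, $\mathbb EX=0$, $\mathbb EU=Q_g(h)$ and $\mathbb EX^2=2Q_g(h)$.

(i) The KL identity follows from these moments, and the last claim is Pinsker's inequality. Moreover,
$$J(g+h)-J(g)-J'_g(h)=\mathbb E_g[R(\mathcal L-1-\log\mathcal L)]-\mathbb E_g[RU].$$
Both $\mathcal L-1-\log\mathcal L$ and $U$ are nonnegative with mean $Q_g(h)$. Hence both terms on the right lie in $[0,Q_g(h)]$, which gives (1).

(ii) Apply Cauchy–Schwarz to $J'_g(h)=\operatorname{Cov}_g(R,X)$. For the second bound, use $\mathbb E|X|\le\sigma^{-1}\sum_t\mathbb E|h(x_t)|$.

(iii) For $u>0$ we have $u\ge2\log u$, so $u\le2+2(u-1-\log u)$. Take $u=dP_g/dP_f$, multiply by $T^{-1}\sum_t|h(x_t)|^2$, and integrate against $P_f$.

(iv) For $t>0$, apply (1) to the three differences $J(g+th)-J(g)$, $J(g+th)-J(f)$ and $J(g)-J(f)$. Since $Q_f(g-f+th)\le2\kappa+2t^2Q_f(h)$, part (iii) gives
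$$t|J'_g(h)-J'_f(h)|\le3\kappa+t^2\big(Q_g(h)+2Q_f(h)\big)\le3\kappa+\frac{t^2T}{\sigma^2}\big(2\|h\|_e^2+\kappa\|h\|_\infty^2\big).$$
Divide by $t$ and minimize over $t$. ∎

### B.2 Proof of Lemma 3.1 and Proposition 3.2

We use the following self-normalized inequality (Abbasi-Yadkori, 2013, Corollary 3.5; Whitehouse et al., 2023, Theorem 1). Let $\phi_r$ be predictable elements of a separable Hilbert space, with Gram matrix $G$. Let $\epsilon_r$ be conditionally $\sigma$-sub-Gaussian scalars. Fix $\lambda>0$ and put $D=\lambda I+\sum_r\phi_r\otimes\phi_r$. With probability at least $1-p$,
$$\Big\|D^{-1/2}\sum_r\epsilon_r\phi_r\Big\|^2\le\sigma^2\big(\log\det(I+G/\lambda)+2\log(1/p)\big).$$

**Proof of Lemma 3.1.** We have $\Gamma_M\le\operatorname{tr}(G_M)/\bar\lambda\le n/(2\bar\lambda)$. By the choice of $\bar\lambda$, both $\sigma^2\Gamma_M$ and $2\sigma^2L$ are at most $\bar\lambda B^2/2$. Thus $m\le M$.

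For each $j\le M$ and each coordinate, apply the self-normalized inequality to the first $j$ episodes, with $\lambda=\lambda_j$ and $p=e^{-L}$. The total failure probability is at most $\delta/N^2$.

For the pilot, each coordinate satisfies $\mu-f=D^{-1}(\sum_r\epsilon_r\phi_r-\lambda_mf)$. Also $\|h\|_+=\lambda_m^{-1/2}\|D^{1/2}h\|$. Outside the failure event, the error in each coordinate is therefore at most $\sigma\sqrt{(\Gamma_m+2L)/\lambda_m}+B\le2B$, by (2). ∎

**Lemma B.2 (Budget and balance).** For every dataset, $\|\bar q_i\|_+^2\le2K$ for $i\in\mathcal I$, and
$$\|q_{N-1}\|_+^2\le2(K-V),\qquad \frac{K^2}{\Lambda}\le\sum_{i\in\mathcal I}J'_\mu(\bar q_i).\tag{7}$$
If $\ell\ne0$, then for all $h\in\mathcal H$,
$$\sum_{i\in\mathcal I}\langle w_i,h\rangle_i=\Lambda J'_\mu(h)-\langle q_{N-1},h\rangle_+.\tag{8}$$

*Proof.* The case $\ell=0$ is trivial. Otherwise, abbreviate $k_t=k_+(x_{it},x_{it})$. The reproducing property and convexity of the squared norm give
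$$\|q_i\|_+^2\le\|\bar q_i\|_+^2-\frac2T\sum_t\Big(1+\frac{k_t}2\Big)|w_i(x_{it})|^2+\frac1T\sum_tk_t|w_i(x_{it})|^2.$$
By (3), the right side equals $\|q_{i-1}\|_+^2+2-2\langle w_i,w_i\rangle_i$. Summing over $i$ proves both norm bounds.

Equation (3) also reads $2=2\alpha_i\langle\bar q_i,\ell\rangle_+-\alpha_i^2\|\ell\|_+^2$, so $1/\alpha_i\le J'_\mu(\bar q_i)$. Cauchy–Schwarz gives $K^2/\Lambda\le\sum_i1/\alpha_i$, which completes (7). Summing the updates (4) and pairing with $h$ gives (8). ∎

**Lemma B.3 (Exact Gaussian decomposition).** Let $\hat\varsigma=\sigma\sqrt{K/T}/\Lambda$. For sequential data there is a random variable $Z\sim\mathcal N(0,1)$ such that, on $E_1$,
$$J(f)-\hat J_N=\hat\varsigma\,(z-Z)+\zeta,\qquad 0\le\zeta\le2\Delta+10A\hat\varsigma\sqrt{1-V/K}.\tag{9}$$

*Proof.* Define
$$Z=\frac1{\sigma\sqrt{KT}}\sum_{i>m}\sum_tw_i(x_{it})\cdot\epsilon_{it}.$$
List all transitions in order and write $Z=\sum_{r\le n}v_r\cdot\epsilon_r$, with $v_r=0$ on the pilot. Since $m$ is a stopping time, $v_r$ is determined by the current input and earlier transitions. The choice of $w_N$ ensures $\sigma^2\sum_r|v_r|^2=1$ on every path. For real $u$, the process
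$$\exp\Big(\mathrm iu\sum_{r\le j}v_r\cdot\epsilon_r+\frac{u^2\sigma^2}2\sum_{r\le j}|v_r|^2\Big)$$
is therefore a bounded martingale in $j$. Taking $j=n$ gives $\mathbb Ee^{\mathrm iuZ}=e^{-u^2/2}$.

On $E_1$, inequality (1) gives
$$J(f)-J(\mu)-J'_\mu(f-\mu)+\Delta\in[0,2\Delta].$$
If $\ell=0$, this is (9). Otherwise, (8) yields $S=\sigma\sqrt{K/T}\,Z+\Lambda J'_\mu(f-\mu)+\beta$, where
$$\beta=\langle w_N,f-\mu\rangle_N-\langle q_{N-1},f-\mu\rangle_+.$$
By (7), $|\beta|\le(1+\sqrt2)\,2\bar B\sqrt{K-V}\le5\bar B\sqrt{K-V}$. Substitute into (5) and use $\bar B\sqrt K/\Lambda=A\hat\varsigma$. ∎

**Proof of Proposition 3.2.** On $E_1$, Lemma B.1(i) gives $|J(f)-J(\mu)|\le\sqrt\Delta$. Hence the interval (6) contains $J(f)$. Projection onto it preserves the inequality $\hat J_N\le J(f)$, and it also gives
$$|J(f)-\tilde J_N|\le\min\big\{1,\ 3\sqrt\Delta,\ |J(f)-\hat J_N|\big\}.\tag{10}$$
By (9), validity can fail only if $E_1$ fails or $Z>z$. These events have total probability at most $\delta$. ∎

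### B.3 Proof of Theorem 3.3

The data are now i.i.d. Let $\Sigma=\int\phi_x\otimes\phi_x\,d\rho_b$, so that $\operatorname{tr}\Sigma\le1$. Put $S_i=T^{-1}\sum_t\phi_{x_{it}}\otimes\phi_{x_{it}}$ and $\hat\Sigma_j=j^{-1}\sum_{i\le j}S_i$. With $\vartheta=\lambda_m/(mT)$, we have in each coordinate
$$\|h\|_+^2=\|h\|^2+\vartheta^{-1}\langle h,\hat\Sigma_mh\rangle.$$
Rule (2) gives $\lambda_mB^2\ge2\sigma^2L$. Together with $M\ge N/3$ and the definition of $\lambda_m$, this yields
$$\frac{2L}{m}\le A^2\vartheta\le\frac mM\Big(3A\sqrt{\frac{d_s}N}+\frac{12d_sL}N\Big).\tag{11}$$
From here on, $\kappa=Q_f(\mu-f)$. We first prove four lemmas.

**Lemma B.4 (Norm comparison).** On an event $E_2$ of probability at least $1-\delta/N^2$, all $h\in\mathcal H$ satisfy $\|h\|_b^2\le10\bar A^2\vartheta\|h\|_+^2$.

*Proof.* We use Theorem 7.7.1 of Tropp (2015). Let $X_i$ be independent centered Hermitian matrices with $X_i\preceq I$ and $\sum_i\mathbb EX_i^2\preceq\mathbf V$, and let $v=\|\mathbf V\|$. For $t\ge\sqrt v+1/3$,
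$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}\mathbf V}{v}\exp\Big(-\frac{t^2/2}{v+t/3}\Big).$$

Fix $j\le M$ and put $\xi=20L/j$. We claim that $\Sigma\preceq2\hat\Sigma_j+\xi I$ except with probability at most $Ne^{-2L}$.

Suppose first that $\mathcal H_k$ has finite dimension. The claim is trivial if $\xi\ge\|\Sigma\|$, so assume $\xi<\|\Sigma\|\le1$. Set
$$Y_i=(\Sigma+\xi I)^{-1/2}S_i(\Sigma+\xi I)^{-1/2},\qquad X_i=\mathbb EY_i-Y_i.$$
Then $0\preceq Y_i\preceq I/\xi$ and $\mathbb EY_i\preceq I$. We may take $\mathbf V=(j/\xi)\mathbb EY_1$, for which $j/(2\xi)\le v\le j/\xi$ and $\operatorname{tr}\mathbf V\le j/\xi^2$. Since $L>4$ and $j>20L$, the value $t=j/2$ is admissible. The failure probability is at most
$$(8/\xi)e^{-3j\xi/28}\le Ne^{-2L}.$$
Outside the failure event, $\Sigma-\hat\Sigma_j\preceq(\Sigma+\xi I)/2$, as claimed.

In infinite dimension, apply this argument to increasing finite-dimensional subspaces with dense union. The good events decrease, so the same probability bound holds for their intersection. The inequality extends by continuity.

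A union bound over $j\le M$ costs at most $N^2e^{-2L}\le\delta/N^2$. At $j=m$, (11) gives $\xi\le10A^2\vartheta$, which proves the lemma. ∎

**Lemma B.5 (The pilot is short).** We have $m/N\to0$ in probability. Consequently $\vartheta=o_P(N^{-1/2})$, and $\|h\|_+^2=o_P(N)$ for each fixed $h\in\mathcal H$.

*Proof.* Fix $u\in(0,1)$ and let $j=\lceil uM\rceil$. Then $\lambda_j\ge u^2\sigma\sqrt n/B$, so $jT/\lambda_j\le c_u\sqrt N$ for some $c_u$ independent of $N$.

Let $e_r$ be the eigenvalues of $\Sigma$. Hadamard's inequality in an eigenbasis of $\Sigma$, followed by Jensen's inequality, gives
$$\mathbb E\Gamma_j\le\sum_r\log(1+c_u\sqrt N\,e_r)=o(\sqrt N).$$
The last step is dominated convergence: after division by $\sqrt N$, each summand tends to zero and is at most $c_ue_r$.

Since $L=o(\sqrt N)$, the condition in (2) holds at $j$ with probability tending to one. As $u$ is arbitrary, $m/N\to0$ in probability. The other claims follow from (11) and $\|h\|_+^2\le(1+1/\vartheta)\|h\|^2$. ∎

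**Lemma B.6 (Transfer to the evaluation policy).** Suppose $E_1$ holds and $\|h\|_e^2\le\theta\|h\|_+^2$ for all $h\in\mathcal H$, where $\theta>0$. Let $e_r'$ be the eigenvalues of $\Sigma_e=\int\phi_x\otimes\phi_x\,d\rho_e$. Then
$$\kappa\le2A^2\theta,\qquad\Delta\le12\bar A^2A^2\theta,\qquad\int k_+(x,x)\,d\rho_e\le2\sum_r\min\{e'_r,\theta\}.$$

*Proof.* If $\|h\|_+\le2\bar B$, then $Q_f(h)\le2A^2\theta$. This gives the first claim. For the same $h$, Lemma B.1(iii) gives $Q_\mu(h)\le4A^2\theta+4A^2\kappa$, and hence the second.

For the third, note that $k_+(x,x)=\langle\phi_x,(I+\hat\Sigma_m/\vartheta)^{-1}\phi_x\rangle$. By hypothesis, $I+\hat\Sigma_m/\vartheta\succeq(I+\Sigma_e/\theta)/2$. Invert this inequality and integrate. ∎

**Lemma B.7 (Population size of the weights).** The sum $W=\sum_{i\in\mathcal I}\|w_i\|_b^2$ satisfies $\mathbb Ee^{W/(2K)}\le e$.

*Proof.* Let $X_i=\langle w_i,w_i\rangle_i/K$ for $i\in\mathcal I$, and $X_i=0$ otherwise. These variables are nonnegative and sum to at most one. For $i\in\mathcal I$, the mean of $X_i$ given earlier episodes is $\mathbb E_{i-1}X_i=\|w_i\|_b^2/K$.

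Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le j}(\tfrac12\mathbb E_{i-1}X_i-X_i)$ is a supermartingale. Its final value is at least $e^{W/(2K)-1}$. ∎

**Proof of Theorem 3.3(a).** We first show that for each $u>0$ there is $C_u$ such that
$$\|h\|_e^2\le C_u\|h\|_b^2+u\|h\|^2\qquad\text{for all }h\in\mathcal H.$$
Otherwise there are unit vectors $h_j$ with $\|h_j\|_e^2>j\|h_j\|_b^2+u$. A subsequence converges weakly, and hence pointwise and boundedly, to some $h\in\mathcal H$. Then $\|h\|_b=0$ and $\|h\|_e^2\ge u$, contradicting identification.

By Borel–Cantelli, almost surely $E_1\cap E_2$ holds for all large $N$. On this event, Lemma B.6 applies with $\theta_N=\inf_{u>0}(10C_u\bar A^2\vartheta+u)$, where we take $C_u\ge1$. By (11), $\vartheta\to0$ on every path, so $\theta_N\to0$. Hence $\Delta\to0$ almost surely, and (10) finishes the proof. ∎

**Proof of Theorem 3.3(b).** Let $L_\delta=\log(e/\delta)$. By Lemma B.7 and Gaussian tail bounds, with probability at least $1-\delta$ the event $E_1\cap E_2$ holds together with
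$$W\le cKL_\delta,\qquad|z-Z|\le c\sqrt{L_\delta}.$$
We work on this event. Lemma B.6 applies with $\theta=10C\bar A^2\vartheta+\tau$. Put $\eta=A^2\theta+\tau$, so that $\kappa\le2\eta$, $\tau\le\eta$ and $\Delta\le12\bar A^2\eta$. From (11) and $L\le c\,d_sL_\delta\sqrt N$,
$$\eta\le c\,d_s^2\bar A^3L_\delta\big(C/\sqrt N+\tau\big).\tag{12}$$
If $\eta>1$, the result follows from (10) and (12). Assume $\eta\le1$.

Let $\chi=d\rho'/d\rho_e\in[0,1]$. For $h\in\mathcal H$, apply the first bound of Lemma B.1(ii) to $\chi h$ and the second to $(1-\chi)h$. This gives
$$|J'_f(h)|\le\frac{\sqrt T}\sigma\big(\sqrt C\|h\|_b+\sqrt T\tau\|h\|_+\big).$$
Combining it with Lemma B.1(iv) and $\|h\|_e\le\sqrt C\|h\|_b+\sqrt\tau\|h\|_+$, we obtain
$$|J'_\mu(h)|\le\frac{c\sqrt T}\sigma\big(\sqrt C\|h\|_b+\sqrt T\eta\|h\|_+\big).$$
Take $h=\bar q_i$, for which $\|\bar q_i\|_b\le\frac32\|w_i\|_b$ and $\|\bar q_i\|_+\le\sqrt{2K}$. Then (7) and Cauchy–Schwarz give
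$$\hat\varsigma\le c\Big(\frac{\sqrt{CW}}K+\sqrt T\eta\Big)\le c\Big(\sqrt{\frac{CL_\delta}N}+\sqrt T\eta\Big).$$
By (9) and (10),
$$|J(f)-\tilde J_N|\le c\big(\sqrt{L_\delta}+\bar A\big)\hat\varsigma+24\bar A^2\eta.$$
Substituting the bound on $\hat\varsigma$ and then (12) proves the claim. ∎

**Proof of Theorem 3.3(c).** Lemma B.1(ii) and coverage give $\varsigma^2\le C\operatorname{Var}_fR$. By the Riesz theorem, there is $h_*$ in the $L^2(\rho_b)$-closure of $\mathcal H$ such that
$$J'_f(h)=\langle h_*,h\rangle_b\quad(h\in\mathcal H),\qquad\|h_*\|_b=\varsigma_0:=\varsigma\sqrt T/\sigma.$$
Lemmas B.4–B.7 give
$$K/N\to_P1,\qquad\kappa+\Delta=o_P(N^{-1/2}),\qquad W/K=O_P(1).$$
The trace argument of Lemma B.6, applied to $\rho_b$, gives $\int k_+(x,x)\,d\rho_b\to_P0$. Since $k_+(x,x)\le1$, truncating $|h_*|^2$ then shows that
$$\int k_+(x,x)^2|h_*(x)|^2\,d\rho_b\to_P0.\tag{13}$$

*Step 1: an upper bound on $K/\Lambda$.* By Lemma B.1(iv), uniformly over $h\in\mathcal H$,
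$$|J'_\mu(h)-\langle h_*,h\rangle_b|\le o_P(1)\|h\|_b+o_P(N^{-1/2})\|h\|_\infty.\tag{14}$$
Apply this to $\bar q_i(x)=(1+k_+(x,x)/2)\,w_i(x)$, recalling that $\|\bar q_i\|_\infty\le\sqrt{2K}$. Using (7), (13) and $K^{-1}\sum_{i\in\mathcal I}\|w_i\|_b\le\sqrt{W/K}$, we get
$$\frac K\Lambda\le\frac1K\sum_{i\in\mathcal I}\langle h_*,w_i\rangle_b+o_P(1).$$

Now fix $h\in\mathcal H$. The variables $\mathbf 1\{i\in\mathcal I\}(\langle h,w_i\rangle_i-\langle h,w_i\rangle_b)$ are martingale differences. Their sum has second moment at most $\|h\|_\infty^2\,\mathbb EV\le N\|h\|_\infty^2$, so it is $o_P(K)$. Cauchy–Schwarz and the law of large numbers also give
$$\frac1K\sum_{i\in\mathcal I}\langle h,w_i\rangle_i\le\sqrt{\frac VK}\Big(\frac1K\sum_{i\le N}\langle h,h\rangle_i\Big)^{1/2}=\sqrt{\frac VK}\,\|h\|_b+o_P(1).\tag{15}$$
Therefore
$$K/\Lambda\le\sqrt{V/K}\,\|h\|_b+\sqrt{W/K}\,\|h-h_*\|_b+o_P(1).$$
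The ratio $W/K$ is bounded in probability, and $\|h-h_*\|_b$ can be made arbitrarily small. Hence
$$K/\Lambda\le\varsigma_0\sqrt{V/K}+o_P(1).\tag{16}$$
If $\varsigma=0$, this gives $\sqrt N\hat\varsigma\to_P0$, and (9) and (10) prove the theorem. Assume from now on that $\varsigma>0$.

*Step 2: the budget is used up.* Fix $h\in\mathcal H$ with $\langle h_*,h\rangle_b>0$. By (14), $J'_\mu(h)\to_P\langle h_*,h\rangle_b$. In particular, $\ell\ne0$ with probability tending to one.

By (7) and Lemma B.5, $|\langle q_{N-1},h\rangle_+|\le\sqrt{2K}\|h\|_+=o_P(K)$. Thus (8) and (15) give
$$\frac\Lambda K\le\sqrt{\frac VK}\,\frac{\|h\|_b}{\langle h_*,h\rangle_b}+o_P(1).$$
Letting $h$ approach $h_*$ yields
$$\Lambda/K\le\varsigma_0^{-1}\sqrt{V/K}+o_P(1).\tag{17}$$
Multiplying (16) and (17) shows that $1\le V/K+o_P(1)$. Since $V\le K$, we conclude that $V/K\to_P1$ and $K/\Lambda\to_P\varsigma_0$.

It follows that $\sqrt N\hat\varsigma\to_P\varsigma$ and that $\sqrt N\zeta\to_P0$ in (9). Consequently
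$$\sqrt N\big(J(f)-\hat J_N\big)=\varsigma(z_\delta-Z)+o_P(1).$$

*Step 3: the projection is inactive.* For $h$ as in Step 2, Lemma B.1(ii) gives
$$J'_\mu(h)^2\le\tfrac12Q_\mu(h)\le\frac{\Delta\|h\|_+^2}{8\bar B^2}.$$
The left side has a positive limit and $\|h\|_+^2=o_P(N)$, so $N\Delta\to_P\infty$.

On $E_1$, the point $J(f)$ is at distance at least $\sqrt\Delta$ from both points $J(\mu)\pm2\sqrt\Delta$. Also $0<J(f)<1$, because $\operatorname{Var}_fR>0$. Since $\hat J_N-J(f)=O_P(N^{-1/2})$, we have $\tilde J_N=\hat J_N$ with probability tending to one. ∎

### B.4 Proof of Theorem 3.4

Let $\mathbb P_g$ be the law of the dataset under dynamics $g$. The likelihood formula in Lemma B.1, applied to the behavior policy, gives
$$\mathrm{KL}(\mathbb P_f\|\mathbb P_{f+h})=\frac{n\|h\|_b^2}{2\sigma^2}.\tag{18}$$

(a) Choose $h\in\mathcal H$ with $\|h\|_b=0<\|h\|_e$, scaled so that $g=f+h\in\mathcal F$. Then $\mathbb P_g=\mathbb P_f$, but $P_g\ne P_f$. For $R=\mathbf 1\{dP_g/dP_f<1\}$, we have $c_0:=J(f)-J(g)>0$. Validity at $g$ gives $\mathbb P_f(b_N\le J(g))\ge1-\delta$.

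(b) Fix $h\in\mathcal H$ with $J'_f(h)>t$, and put $g_N=f-h/\sqrt N$. For large $N$, we have $g_N\in\mathcal F$, and (1) gives $J(g_N)<J(f)-t/\sqrt N$. The event $F_N=\{\sqrt N(J(f)-b_N)\le t\}$ therefore satisfies $\mathbb P_{g_N}(F_N)\le\delta$.

Let $\mathcal L_N=d\mathbb P_{g_N}/d\mathbb P_f$ and $u=\sqrt T\|h\|_b/\sigma>0$. The central limit theorem and the law of large numbers over episodes show that, under $\mathbb P_f$,
$$\log\mathcal L_N\Rightarrow-uG-u^2/2,\qquad G\sim\mathcal N(0,1).$$
For every $v>0$,
$$\mathbb P_f(F_N)\le v\delta+\int(1-v\mathcal L_N)_+\,d\mathbb P_f.$$
The integrand is a bounded continuous function of $\log\mathcal L_N$. Take $v=e^{uz_\delta-u^2/2}$. The limiting integrand is positive exactly when $G>z_\delta-u$, and the integral converges to $\Phi(u-z_\delta)-v\delta$.

Thus $\limsup_N\mathbb P_f(F_N)\le\Phi(u-z_\delta)$. By the definition of $\varsigma$, the infimum of $u$ over admissible $h$ is $t/\varsigma$. ∎

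### B.5 Proof of Proposition 3.5

(a) Calibration follows from Lemma 3.1 and the reproducing property. On $E_1$, every $g$ in the band satisfies $|g(x)-f(x)|\le4\bar B\sqrt{k_+(x,x)}$. Lemma B.1(i) gives
$$|J(f)-J_N^{\rm H}|\le2A\Big(\int k_+(x,x)\,d\rho_e\Big)^{1/2}.$$
Apply Lemma B.6 with the sequence $\theta_N\to0$ from the proof of Theorem 3.3(a). Since $\sum_re'_r\le1$, the right side tends to zero almost surely.

(b) The Matérn RKHS norm is equivalent to the norm of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ (Wendland, 2005, Chapter 10). Fix a smooth compactly supported function $\psi$ with $\psi(0)=1$. Put $\omega=N^{-1/(2\nu+d)}$ and $u=c_1\omega^\nu$. For $x\in[0,1]^d$, define
$$g_x=-u\,\psi\big((\cdot-x)/\omega\big).$$
By scaling, $\|g_x\|_k$ is at most a constant times $c_1$. By (18), $\mathrm{KL}(\mathbb P_0\|\mathbb P_{g_x})$ is at most a constant times $Nu^2\omega^d=c_1^2$. Choose $c_1$, independently of $N$ and $x$, so that $g_x\in\mathcal F$ and the two data laws are within total variation distance $1/4$.

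Let $\underline g$ be the lower edge of the band. Calibration at $g_x$ implies $\mathbb P_0(\underline g(x)\le-u)\ge7/8-1/4$. Calibration at $0$ implies that the event $F=\{\underline g\le0\text{ everywhere}\}$ has probability at least $7/8$. By Fubini's theorem, the variable
$$Y=\mathbf 1_F\cdot\operatorname{Leb}\{x\in[0,1]^d:\ \underline g(x)\le-u\}$$
has mean at least $1/2$. Since $Y\le1$, it follows that $\mathbb P_0(Y\ge1/4)\ge1/3$.

The return is increasing in $s_1$, so the adversary selects the lower edge:
$$J_N^{\rm H}=\int_{[0,1]^d}\Phi\Big(\frac{\underline g(x)}{\sqrt{1+\sigma^2}}\Big)dx,\qquad J(0)=\frac12.$$
On the event $\{Y\ge1/4\}$, the gap is at least
$$\frac14\Big[\frac12-\Phi\Big(-\frac{u}{\sqrt{1+\sigma^2}}\Big)\Big]\ge c_0N^{-\nu/(2\nu+d)}.\qquad∎$$
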